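# THE EFFECTIVE TEMPERATURE OF PARTIALLY PARALLEL GIBBS SAMPLERS

Claude

*Autonomous unpublished manuscript*

The partially parallel Gibbs sampler updates each spin independently with probability $\tau$ at every step. We ask which temperature it actually reaches on a large lattice, for the nearest neighbor Ising model with unit couplings and no field. On $\mathbb Z$ we prove that, at every finite inverse temperature $\beta$, its invariant measure is a Gibbs measure for an exponentially decaying interaction and has exactly the Ising correlation length. However, for $\tau$ bounded away from $1$, its energy on long intervals is, up to a bounded error per site, the Ising energy at inverse temperature $\min\{\beta,\frac14\log(1/\tau)\}$. On large tori of even side in dimension $d\ge2$ we prove one-sided bounds: for fixed $\tau\in(0,1)$, the negative log-probability per site is $O(\log\beta)$ for every configuration and $O(1)$ for every strict local maximum of the energy.

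## 1. Introduction

Simulated annealing rests on a simple feature of Gibbs measures. At inverse temperature $\beta$, a configuration whose energy falls short of the maximum by $\Delta$ is penalized by a factor $e^{-\beta\Delta}$, so cooling makes every defect expensive. The sequential Gibbs sampler reproduces these penalties exactly, but changes only one site at a time. Trouvé [12] proposed to update simultaneously all sites of a random set, which contains each site with probability $\tau$. Essentially the same dynamics has been taken up again under the name $\varepsilon$-SCA (see Fukushima-Kimura, Kamijima, Kawamura and Sakai [6]).

The invariant measure $\mu_{\tau,\beta}$ of this sampler is no longer the intended Gibbs measure. Ferrari, Frigessi and Schonmann [5] showed that, as $\beta\to\infty$ in a fixed finite box, it still concentrates on the maxima for generic spin glass chains and for ferromagnetic Ising models in one and two dimensions. Their one-dimensional proof follows coalescing random walks backwards in time. Its main obstacle is that parallel updating lets two walks jump over each other. For the limiting support these crossings turn out to be harmless.

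Here we ask what the crossings do to the rest of the measure. Is $\mu_{\tau,\beta}$ a Gibbs measure for some other energy? If so, how cold is it?

For the Ising chain the first answer is yes, at every positive temperature. The second is that the sampler stops cooling. Fix $\tau\in(0,1)$. Typical configurations look right: the correlation length is exact, and the density of defects has the correct order $e^{-2\beta}$. Yet every pattern on $n\ge\beta$ consecutive sites, even the alternating one, has probability at least $e^{-Cn}$, with $C$ independent of $\beta$. More precisely, up to a bounded error per site, the effective inverse temperature is
$$\beta_*=\min\Bigl\{\beta,\ \tfrac14\log\tfrac1\tau\Bigr\},$$
uniformly for $\tau$ bounded away from $1$. As $\beta\to\infty$ the effective energy per site stays bounded, while the range of the effective interaction diverges.

Invariant measures of parallel dynamics are known to be Gibbsian when the noise is strong (Lebowitz, Maes and Speer [9]). Reversible parallel dynamics have explicit Gibbsian invariant measures (Dai Pra, Louis and Roelly [3]; Dai Pra, Scoppola and Scoppola [4]). Neither approach covers $0<\tau<1$ at low temperature, and for the voter model in dimension $d\ge 3$ the Gibbs property fails (Lebowitz and Schonmann [10]). Interfaces of voter models whose dual walks can cross were studied by Cox and Durrett [2]. Partially synchronous Ising chains at zero temperature were simulated in [11]. We know of no earlier result on the saturation of the temperature.

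Section 2 contains the definitions. In Section 3 we compute the correlations of the chain and prove the Gibbs property. The main estimate is proved in Section 4. Section 5 shows that the loss of the factor $\beta$ also occurs in higher dimensions.

One consequence for practice deserves mention. For the chain, with $\tau$ bounded away from $1$, rare patterns receive their Gibbs probabilities up to a bounded factor per site if and only if $\tau e^{4\beta}$ stays bounded. A check of the correlation length gives no warning of this.

## 2. The sampler and its invariant measure

Let $\Lambda$ be $\mathbb Z$ or a torus $(\mathbb Z/N\mathbb Z)^d$. For $\eta\in\{-1,+1\}^\Lambda$ let
$$H(\eta)=\sum_{\langle x,y\rangle}\eta(x)\eta(y),$$
a formal sum when $\Lambda=\mathbb Z$. As in [5], the energy is to be maximized, and the Gibbs measure $\mu_\beta$ has weight $e^{\beta H}$. Throughout, $0<\beta<\infty$ and $0<\tau<1$. A bond whose two spins differ is called a *wall*.

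In one step of the sampler each site is selected with probability $\tau$. Each selected spin is redrawn from its conditional Gibbs distribution given the old configuration. Thus the spins flip independently, and a spin that disagrees with $k$ of its $2d$ neighbors flips with probability
$$\frac{\tau}{1+e^{4\beta(d-k)}}.\tag{1}$$
On a torus the chain is irreducible and aperiodic, and we write $\mu_{\tau,\beta}$ for its invariant measure. For $d=1,2$ and fixed $N$, this measure concentrates on the two constant configurations as $\beta\to\infty$ ([5], Theorems 3 and 4).

For a measure $\nu$ on $\{-1,+1\}^{\mathbb Z}$ and a word $w\in\{-1,+1\}^n$, write $\nu(w)$ for the probability of seeing $w$ on $\{1,\dots,n\}$. Let $m(w)$ be the number of walls of $w$. Under $\mu_\beta$ the walls are independent and have probability $1/(1+e^{2\beta})$, so
$$-n\log2\le\log\mu_\beta(w)+2\beta\, m(w)\le0.\tag{2}$$
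We seek the analogue of (2) for the sampler.

The difference comes from the following move. In $++--$ both middle spins face a tie, and they flip together with probability $\tau^2/4$ at every temperature. This produces $+-+-$, so one wall becomes three at no thermal cost. Repeating the move naively is very expensive: if an alternating word of length $n$ is grown from one wall, the finished part must be preserved for about $n$ steps, at a cost $e^{-cn^2}$. The efficient method, given in Section 4, lets the walls multiply on many scales.

## 3. Effective energy for the one-dimensional Ising model

In this section and the next, $\Lambda=\mathbb Z$. Put
$$\theta=\tanh2\beta,\qquad \varepsilon=1-\theta=\frac2{1+e^{4\beta}},\qquad\gamma=\frac{\tau\varepsilon}2 .$$
By (1), a selected site copies its left or right neighbor with probability $\theta/2$ each, and otherwise tosses a fair coin. This gives the graphical construction of [5], which we recall.

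*Instructions.* Attach independent instructions to the points $(x,t)\in\mathbb Z\times\{0,1,\dots\}$, where the *level* $t$ measures time backwards. The instruction is *rest* with probability $1-\tau$, *left* or *right* with probability $\tau\theta/2$ each, and *noise* $+$ or *noise* $-$ with probability $\gamma$ each.

*Paths.* On reading rest, left or right at $(x,t)$, a path goes to $(x,t+1)$, $(x-1,t+1)$ or $(x+1,t+1)$, respectively. On reading noise it stops. Let $s(x,t)$ be the sign of the noise that stops the path from $(x,t)$.

All paths stop almost surely. Hence the sampler has a unique invariant measure $\mu=\mu_{\tau,\beta}$, the law of $s(\cdot,0)$. It is invariant under translations and under reversal of all spins.

We begin with typical configurations. The computation is a discrete-time version of Glauber's [7].

**THEOREM 1.** *Let $D=\sqrt{(2-\tau)^2-\tau^2\theta^2}$, $b=\tau\theta/(2-\tau+D)$ and $\alpha=\tau/(\tau+D\cosh2\beta)$. Then $b<\tanh\beta$ and*
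$$E_\mu[\eta(0)\eta(r)]=(1-\alpha)(\tanh\beta)^{|r|}+\alpha(-b)^{|r|}.$$
*In particular, the correlation length is that of $\mu_\beta$. For fixed $\tau$, the density of walls satisfies*
$$u:=\mu(\eta(0)\ne\eta(1))\sim\frac{e^{-2\beta}}{\sqrt{1-\tau}}\qquad(\beta\to\infty).\tag{3}$$

PROOF. Call the correlation $G(r)$. Given $\eta$, the new spins are independent with means $S\eta$, where $S$ is the convolution with symbol $\hat S(k)=1-\tau+\tau\theta\cos k$. Hence $(1-S^2)G$ vanishes outside the origin. Since $S$ has norm $1-\tau\varepsilon<1$ on $\ell^\infty$, the Fourier transform of $G$ is proportional to
$$\frac2{1-\hat S(k)^2}=\frac1{\tau(1-\theta\cos k)}+\frac1{2-\tau+\tau\theta\cos k}.$$
For $|y|<1$, the function $1/(1-y\cos k)$ has Fourier coefficients $z(y)^{|r|}/\sqrt{1-y^2}$, where $z(y)=y/(1+\sqrt{1-y^2})$. The function $z$ is odd and increasing, $z(\theta)=\tanh\beta$, and $z(\tau\theta/(2-\tau))=b$. The formula follows from $G(0)=1$.

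Finally, $2u=(1-\alpha)(1-\tanh\beta)+\alpha(1+b)$. With $\rho=\sqrt{1-\tau}$ we have $\alpha\sim\tau e^{-2\beta}/\rho$ and $1+b\to2/(1+\rho)$, which gives (3). □

**THEOREM 2.** *There are functions $\Phi_r$ of $r+1$ spins, $r\ge0$, and a constant $K=K(\tau,\beta)$ such that $\|\Phi_r\|_\infty\le Ke^{-r/K}$ and, for every word $w$ of length $n$,*
$$\log\mu(w)=\sum_{1\le x\le y\le n}\Phi_{y-x}(w_x,\dots,w_y).\tag{4}$$
*Consequently $\mu$ is a Gibbs measure for the interaction $\Phi$.*

We must control the paths conditionally on an arbitrary, possibly very unlikely, word. This becomes easy if we condition on much more.

**LEMMA 1.** *Given the whole field $s$, the instructions are independent, and each is a noise with probability at least $\gamma$.*

PROOF. The spin $s(x,t)$ is a function of the row $s(\cdot,t+1)$ and the single instruction at $(x,t)$. The instructions at level $t$ are independent of everything at greater levels. The joint law can therefore be generated by first drawing $s$, and then drawing each instruction independently from its original law conditioned to produce $s(x,t)$ from $s(\cdot,t+1)$. The noise of sign $s(x,t)$ always produces it, and has original probability $\gamma$. □

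**LEMMA 2.** *Let $R_x$, $x\in\mathbb Z$, be i.i.d. nonnegative integers with an exponential tail and $P(R_0=0)>0$. Say that $x$ covers $j$ if $\{j,j+1\}\subset[x-R_x,x+R_x]$. The probability that all of $0,\dots,r-1$ are covered decays exponentially in $r$.*

PROOF. A given $j$ is uncovered with probability $p=\prod_{k\ge0}P(R_0\le k)^2>0$. Start with $j_0=0$. At stage $i$, reveal the sites that cover $j_i$, together with their radii. If there are none, stop and put $J=j_i$. Otherwise let $j_{i+1}$ be the largest value of $x+R_x$ among them.

Revealed sites cover no later $j_i$. The other radii remain independent and have been conditioned only by upper bounds. So, given the past, we stop with probability at least $p$, and $j_{i+1}-j_i\ge k$ with probability at most
$$\sum_{y\in\mathbb Z}P(R_0\ge\max\{y,k-y\}),$$
which is exponentially small in $k$. For small $c>0$, the conditional expectation of $e^{c(j_{i+1}-j_i)}\mathbf 1_{\{\text{no stop}\}}$ is thus at most $1-p/2$. Hence $Ee^{cJ}\le2/p$. □

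PROOF OF THEOREM 2. Define
$$g_r(w_0,\dots,w_r)=\mu\bigl(\eta(0)=w_0\mid\eta(1)=w_1,\dots,\eta(r)=w_r\bigr).$$
The instruction at $(0,0)$ does not affect the other spins of level $0$, so $g_r\ge\gamma$. Put $\Phi_0=\log g_0$ and $\Phi_r=\log g_r-\log g_{r-1}$. Then (4) is the chain rule. Since $g_{r-1}$ is an average of $g_r$ over its last argument, it suffices to show that changing this argument changes $g_r$ by an exponentially small amount.

We use an exchange argument in the manner of van den Berg [1]. Let $w,w'$ be words on $\{1,\dots,r\}$ that differ only at $r$. Take two independent copies of the construction, and let $\mathcal E$ be the event that the first shows $w$ and the second shows $w'$. Call $j\in\{0,\dots,r-1\}$ a *cut* if, in both copies, none of the paths from $(0,0),\dots,(r,0)$ steps across the bond $\{j,j+1\}$.

If there is a cut, take the smallest one, $j$, and exchange between the copies all instructions at sites $x\le j$. This exchanges the spins at $0,\dots,j$, leaves those at $j+1,\dots,r$ unchanged, and keeps $j$ the smallest cut. It is therefore a measure preserving involution which preserves $\mathcal E$ and exchanges the two spins at the origin. Consequently
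$$|g_r(+,w)-g_r(+,w')|\le P(\text{no cut}\mid\mathcal E).$$

Now condition on both fields $s$, which determine $\mathcal E$. In each copy trace the paths from $0,\dots,r$ in turn, each until it reads a noise or reaches a point already traced. By Lemma 1, the lengths of the traced pieces are dominated by independent variables with tail $(1-\gamma)^k$. Let $R_x$ be the larger of the two variables belonging to $x$. Every step of every path lies in some traced piece, so an uncovered $j$ is a cut. Lemma 2 gives the required bound.

By (4), the conditional law of the spins in a finite set $V$, given the other spins in $[-n,n]$, is proportional to the exponential of the sum of the terms that meet $V$. These sums converge uniformly as $n\to\infty$, and martingale convergence gives the Gibbs property. □

## 4. Effective temperature for the one-dimensional Ising model

By (4), $\log\mu(w)$ is exactly the effective energy of the word $w$. The next theorem should be compared with (2).

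**THEOREM 3.** *For every $\tau_0<1$ there is a constant $C$ such that, for all $0<\tau\le\tau_0$, all $\beta>0$ and all words $w$ of any length $n\ge1$,*
$$-C(n+\beta)\le\log\mu_{\tau,\beta}(w)+2\beta_*\,m(w)\le C\,m(w),$$
*where $\beta_*=\min\{\beta,\frac14\log(1/\tau)\}$.*

PROOF. Since $e^{-4\beta}\le\varepsilon\le2e^{-4\beta}$, we have
$$e^{-4\beta_*}\le\max\{\varepsilon,\tau\}\le\varepsilon+\tau\le3e^{-4\beta_*}.$$
The theorem therefore follows from the next two lemmas. □

**LEMMA 3.** *Any $m$ given bonds are all walls with $\mu$-probability at most $\bigl(16\sqrt{\varepsilon+\tau}\bigr)^m$.*

**LEMMA 4.** *Let $\zeta=\max\{\varepsilon,\tau\}$. If $\tau\le\tau_0$, then $\mu(w)\ge e^{-C(n+\beta)}\zeta^{m(w)/2}$, where $C$ depends only on $\tau_0$.*

PROOF OF LEMMA 3. Put $\kappa=2\sqrt{\varepsilon+\tau}$. We may assume $\kappa<1$, so that $\theta\ge1/2$.

Place a particle at level $0$ on each site that is an endpoint of a given bond, and *link* the two particles of each bond. Move the particles along their paths level by level, and within a level one at a time from left to right, with the following rules.

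(i) A particle that reads a noise is removed, with its links.

(ii) If a particle steps left onto a particle that has already been moved, the two *meet*.

(iii) If a particle steps right onto the site of a particle that has not yet been moved, read the instruction of the latter. If it is rest, the two meet. Otherwise remove the latter, with its links.

When linked particles meet, the procedure *fails*. When unlinked particles meet, they become one particle, which inherits their links.

Rule (iii) eliminates crossings. Thus the particles always occupy distinct sites, and links always join consecutive particles. No instruction is read twice. The field $s$ is constant along paths, so if all the given bonds are walls, linked particles carry opposite spins and the procedure never fails.

Let $f(j)=1-(1-\kappa)^{j+1}$, so that $f(j)\ge f(0)=\kappa$ for $j\geq0$. Define
$$F=2^{\text{number of particles}}\prod_{\text{links}}f(\text{distance between the linked sites}),$$
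and $F=0$ after failure. We claim that $F$ is a supermartingale.

Consider the move of a particle at site $x$. Let $\varphi(y)$ and $\psi(y)$ be the factors that its left and right links would contribute if it stood at $y$, with value $1$ for an absent link. Put $h=\varphi\psi$.

Rest leaves $F$ unchanged, and noise multiplies it by at most $1/h(x)$. A step to $y=x\pm1$ multiplies it on average by at most $h(y)/h(x)$. This is clear if $y$ is empty or rule (ii) applies. Under rule (iii), the other particle is removed with probability $\tau$, and the loss of its right link multiplies $F$ by at most $1/\kappa$. The mean multiplier is therefore at most
$$\frac{\tau}{2\kappa}\,\frac{\varphi(x+1)}{h(x)}\quad\text{if the two are linked},\qquad\Bigl(\frac{1-\tau}2+\frac\tau{2\kappa}\Bigr)\frac{\varphi(x+1)}{h(x)}\quad\text{if not}.$$
Here $\psi(x+1)$ equals $\kappa$ in the first case and $1$ in the second. Since $\tau\le\kappa^2$, both expressions are at most $h(x+1)/h(x)$.

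A step multiplies $1-\varphi$ and $1-\psi$ by the reciprocal factors $(1-\kappa)^{\pm1}$. With $\delta=\kappa^2/(2(1-\kappa))\ge2\varepsilon$, this gives
$$\frac{h(x-1)+h(x+1)}2=h(x)-\delta\bigl(2-\varphi(x)-\psi(x)\bigr)\le h(x)-\delta\bigl(1-h(x)\bigr).$$
As $\theta\delta\ge\varepsilon$, it follows that
$$\varepsilon+\theta\,\frac{h(x-1)+h(x+1)}2\le h(x),$$
which proves the claim.

Unless the procedure fails, all particles are eventually removed, and then $F=1$. The probability of no failure is thus at most the initial value of $F$, which is at most $4^mf(1)^m\le(8\kappa)^m$. □

PROOF OF LEMMA 4. Positive constants $c,C$ depend only on $\tau_0$. Regard the path from $(x,0)$ as a particle of color $w_x$. The word $w$ appears if only particles of equal color coalesce and each particle is stopped by a noise of its own color.

A particle rests until it reads a noise of its own color with probability $\gamma/\tau=\varepsilon/2$. Hence $\mu(w)\ge(\varepsilon/2)^n$, which settles the case $\beta\le1$. Assume $\beta>1$, and let $M$ be the power of $2$ in $[\beta,2\beta)$. By repeating its last letter, extend $w$ to a length $n'<n+2\beta$ divisible by $M$. This adds no wall.

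*Elementary moves.* A *round* consists of $\lceil1/\tau\rceil$ levels. A group of at most six particles rests for a round with probability at least $(1-\tau)^{12/\tau}\ge c$. Summing over the level at which a move occurs, we get the following lower bounds for one prescribed move during a round, all other instructions read by the group being rest:

(a) $c$, for a step of one particle to an empty site or onto a particle of its color;

(b) $c\tau$, for the exchange of two particles on adjacent sites;

(c) $c\varepsilon$, for the stopping of one particle by a noise of its color.

*Reduction.* Suppose that at most six particles occupy consecutive sites. By moves (a), merge neighbors of equal color and pack the particles to the left, so that the colors alternate. If at least four remain, the first four have colors $a,-a,a,-a$. Exchange the middle two if $\tau\ge\varepsilon$, and stop the second otherwise. After merging and packing again, these four have become $a,-a$.

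Call this a *reduction*. It has probability at least $c\zeta$, lowers the number of color changes by two, and preserves the first and last colors of the group. After at most two reductions, at most three particles remain.

*Slow transport.* There is an absolute constant $r_0$ with the following property. Let $r\ge r_0$ be an integer with $r^2\le4\beta$, let a particle start within distance $r$ of $y$, and let $y'\in\{y,y-r\}$. Then, with probability at least $c$, the particle survives $r^2$ rounds, stays within $2r$ of $y$, and ends within $r$ of $y'$.

Indeed, it survives with probability at least $1-2\varepsilon r^2\ge1/2$. Given survival, its steps are i.i.d., symmetric and bounded by $1$, with total variance in $[r^2/2,2r^2]$. The invariance principle for triangular arrays therefore applies as $r\to\infty$, uniformly in $\tau$ and $\beta$. It bounds from below the probability of staying within $r$ of the linear interpolation between the starting point and $y'$, and this event suffices.

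*Merging blocks.* We proceed through the scales $L=1,2,4,\dots,M$. At scale $L$ the interval is divided into blocks of length $L$, each holding at most three particles packed at its left end. This is true initially for $L=1$.

To pass from $L<M$ to $2L$, pair the blocks. Consider one pair, translated to $[0,L)$ and $[L,2L)$. We claim that its particles can be packed at the left end, without meeting and without leaving $[0,2L)$, with probability at least $e^{-C\sqrt L}$.

For bounded $L$ this is done by moves (a). Otherwise put $r=\lceil\sqrt L\rceil$. We may assume $r\ge r_0$ and $L\ge20r$, and we have $r^2\le4L\le4\beta$. There are three phases.

1. By $O(r)$ moves (a), bring the $i$th particle of the left block to $5ri$ and the $i$th particle of the right block to $L+5ri$. Take these sites as their centers $y$.
2. Apply slow transport $\lfloor L/r\rfloor-15$ times to every particle. Keep the left centers fixed, and lower the right centers by $r$ each time. The centers stay at least $5r$ apart, so the particles are confined to disjoint intervals and the events are independent. This phase has probability at least $c^{6L/r}$.
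3. All particles now lie in $[0,32r]$. Pack them by $O(r)$ moves (a).

The total probability is at least $e^{-C(r+L/r)}$, which proves the claim. Now perform the reductions, leaving at most three particles. We pad the sequences of elementary moves with $O(\sqrt L)$ rounds of rest, so that the duration of the whole passage depends only on $L$.

*The total cost.* Different pairs of blocks use disjoint sets of sites, and different scales use disjoint sets of levels. The lower bounds therefore multiply. Each reduction removes two color changes from the ordered list of all particles, so there are at most $m(w)/2$ reductions.

At scale $M$, let each of the at most $3n'/M$ remaining particles rest until it reads a noise of its color. We obtain
$$\mu(w)\ge\zeta^{m(w)/2}\exp\Bigl(-Cn'\sum_{j\ge0}2^{-j/2}\Bigr)\Bigl(\frac\varepsilon2\Bigr)^{3n'/M}.$$
Since $\varepsilon\ge e^{-4\beta}$ and $M\ge\beta$, the last factor is at least $e^{-Cn'}$. □

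By (3) a single wall is as rare as it should be, up to a constant, while by Theorem 3 many walls together are cheap. No interaction of bounded range can produce both effects for all large $\beta$.

**COROLLARY.** *For fixed $\tau\in(0,1)$ there is a constant $C$, independent of $\beta$, such that every word of length $n\ge\beta$ has probability at least $e^{-Cn}$, and*
$$\sum_{r>R}\|\Phi_r\|_\infty\ge\frac{2\beta}R-C\qquad\text{for all integers }R\ge1.$$

PROOF. The first statement follows from Theorem 3, since $\beta_*\le\frac14\log(1/\tau)$.

By (3), $u\le Ce^{-2\beta}$. If $Ru>1/2$, then $\beta/R$ is bounded and the second statement is trivial. Otherwise let $w$ consist of alternating runs of length $R$. At the last site of each run except the final one,
$$g_R\le \frac{u}{1-Ru}\le2u.$$
The terms of (4) with $y-x\le R$ add up to $\sum_x\log g_{\min\{R,n-x\}}(w_x,\dots)$, and all these summands are nonpositive. Dividing (4) by $n$ and letting $n\to\infty$ gives
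$$-C\le \frac{\log(2u)}R+\sum_{r>R}\|\Phi_r\|_\infty.\qquad□$$

## 5. Effective temperature in higher dimensions

Now let $\Lambda=(\mathbb Z/N\mathbb Z)^d$ with $d\ge2$. The paths are no longer available, and we argue directly with trajectories of the sampler.

Call a site *loose* if it disagrees with at least $d$ of its neighbors, and *firm* otherwise. A configuration is a strict local maximum of $H$, with respect to single flips, exactly when all its sites are firm. If $4$ divides $N$, alternating slabs of width two give an example, whose Gibbs probability is at most $e^{-\beta N^d}$.

**THEOREM 4.** *Fix $d\ge2$ and $\tau\in(0,1)$. There is a constant $C$ such that, whenever $N\ge\beta\ge3$:*

(i) *$\mu_{\tau,\beta}(\sigma)\ge\exp(-CN^d)$ for every strict local maximum $\sigma$;*

(ii) *if $N$ is even, $\mu_{\tau,\beta}(\sigma)\ge\exp(-CN^d\log\beta)$ for every configuration $\sigma$.*

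PROOF. Constants depend only on $d$ and $\tau$. The probability that a spin is $+1$ after one step is increasing in the old configuration. The chain at any time can thus be written as a monotone function of independent uniform variables. Apply Harris' inequality [8], by which decreasing events in such variables are positively correlated, and let time tend to infinity. By spin symmetry, the constant configuration $-\underline1$ has probability at least $2^{-N^d}$.

Consider a trajectory $\xi_0=-\underline1,\xi_1,\dots,\xi_T$ with $T\le C\beta$. Let $A$ be the number of pairs $(x,t)$, $t<T$, with $x$ loose in $\xi_t$. Let $B$ be the number of flips at firm sites.

By (1), a loose site does what is prescribed with probability at least $\min\{\tau/2,1-\tau\}$. A firm site flips with probability at least $\tau e^{-4d\beta}/2$ and stays with probability at least $1-e^{-4\beta}$. Since $Te^{-4\beta}$ is bounded, invariance gives
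$$\log\mu_{\tau,\beta}(\xi_T)\ge-C(N^d+A+\beta B).\tag{5}$$

For (i), put $\ell=\lceil\beta\rceil$ and divide the torus into boxes with sides in $[\ell,2\ell)$. Let $|x|$ be the sum of the coordinates of $x$ relative to the lowest corner of its box. Send a wave through each box by setting
$$\xi_t(x)=\begin{cases}\sigma(x),&|x|<t-1,\\+1,&|x|=t-1,\\-1,&|x|\ge t.\end{cases}$$
Then $\xi_T=\sigma$ for $T=2d\ell+2$.

Let $x$ be a site not on a face of its box. When it turns to $+1$, its $d$ lower neighbors are $+1$. If it turns back at the next step, its $d$ upper neighbors are still $-1$. So it flips only while loose. Moreover it is firm for $t\le|x|-1$, and also for $t\ge|x|+3$, because $\sigma$ is a strict local maximum.

At most $2dN^d/\ell$ sites lie on faces. Each flips at most twice and is loose at most $T$ times. Hence $A+\beta B\le CN^d$, and (5) proves (i).

For (ii), given $V\subset\mathbb Z/N\mathbb Z$, let $\xi^V$ equal $+1$ exactly where $x_1+\dots+x_d\in V$. A site on diagonal $k$ has $d$ neighbors on each of the diagonals $k\pm1$. It is therefore loose exactly when its diagonal differs in sign from an adjacent one. In particular, $\xi^V$ has at most $3|V|N^{d-1}$ loose sites.

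Let $V_L$ be the set of multiples of $L$ in $[0,N)$, and let $M$ be the power of $2$ in $(\beta/2,\beta]$. Go from $-\underline1$ to $\xi^{V_M}$ in one step, with at most $4N^d/\beta$ flips. Then, for $L=M,M/2,\dots,4$, pass from $V_L$ to $V_{L/2}$ through the sets
$$V_L\cup\{k+i:\ k\in V_L,\ k+L/2<N\},\qquad i=1,\dots,L/2.$$
At step $i$, diagonal $k+i$ turns to $+1$ next to the positive diagonal $k+i-1$. For $i\ge2$, the latter simultaneously turns to $-1$ next to the negative diagonal $k+i$. So only loose sites flip. The sets involved have at most $4N/L$ elements, and each scale adds at most $6N^d$ to $A$.

We arrive at $\xi^{V_2}$, the checkerboard, in which every site is loose. One more step leads to any $\sigma$. Altogether $T\le M+2$, $\beta B\le4N^d$ and $A\le CN^d\log\beta$, so (5) proves (ii). □

For $d\ge2$ we have proved only these lower bounds. We do not know whether the factor $\log\beta$ in (ii) can be removed, as slow transport removes it for the chain.
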